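\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks[1]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RBP}{R^{\mathrm{BP}}_M}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sharp Risk Bounds for the Bayes Projection of Conditional Normalized
Maximum Likelihood in One-Parameter Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kojima and Komaki related the Bayes projection of the conditional normalized
maximum likelihood distribution CNML3 to the minimax predictive density based on
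the latent information prior. Their theorem assumes that the normalizing constant
of CNML3 asymptotically forgets the observations. We determine what remains true
without this assumption, in steep one-parameter natural exponential families for
which CNML3 exists. The number of observations is fixed, the number $M$ of future
variables grows, and priors and risks are restricted to a compact interval $K$.
For integer-valued families the assumption always holds, and the projection is
asymptotically minimax. For families with bounded densities it can fail, as it
does for the inverse Gaussian, but the worst-case Kullback--Leibler risk of the
projection is at most twice the minimax risk plus a constant. The factor two is
optimal: a smooth log-concave family comes arbitrarily close to it, along a
sequence of horizons, when $K$ is wide enough. Finally, for a family on a
countable subset of $[0,1]$, the projection ignores the observations for all large
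$M$. Its worst-case risk is then linear in $M$, whereas the minimax risk is
logarithmic.
\end{abstract}

\section{Introduction}

A sample $x^N=(x_1,\ldots,x_N)$ has been observed, and the next $M$ values
$y^M=(y_1,\ldots,y_M)$ are to be predicted. All values are drawn independently from
a density $p(z|\theta)$, $\theta\in\Theta$, with respect to a measure $\mu$. The KL
risk of a predictive density $q(y^M|x^N)$ is
\[
R(\theta,q):=\E_\theta\log\frac{p(y^M|\theta)}{q(y^M|x^N)}.
\]
Let $K$ be a compact subset of the interior of $\Theta$, let $\mathcal P_K$ be the
set of priors on $K$, and let $p_\pi$ be the Bayesian predictive density based on
$\pi$. A latent information prior (LIP; \citealp{Komaki2011}) maximizes the
conditional mutual information $I(\pi):=\int R(\theta,p_\pi)\,\dd\pi(\theta)$ over
$\mathcal P_K$. In the models considered here, its predictive density attains the
minimax risk
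\[
R^*_M:=\inf_q\sup_{\theta\in K}R(\theta,q).
\]

A second approach to prediction minimizes the worst-case regret. It leads to the
normalized maximum likelihood distribution \citep{Shtarkov1987} and to its
conditional versions \citep{Grunwald2007}. The third of these versions is
\[
q_{\mathrm{CNML3}}(y^M|x^N):=\frac{p(y^M|\hat\theta(x^N,y^M))}{Z(x^N)},\qquad
Z(x^N):=\int p(y^M|\hat\theta(x^N,y^M))\,\dd\mu(y^M),
\]
where $\hat\theta$ is the maximum likelihood estimator (MLE). Its Bayes projection
(BPCNML3) is $p_{\hat\pi}$, where $\hat\pi\in\mathcal P_K$ minimizes
\[
D(\pi):=\int\E_\theta\log\frac{p_\pi(y^M|x^N)}{q_{\mathrm{CNML3}}(y^M|x^N)}\,\dd\pi(\theta).
\]
We write $\RBP:=\max_{\theta\in K}R(\theta,p_{\hat\pi})$.

\citet{KK2014} connected the two approaches. Under five conditions, A1--A5, they
proved that $D(\pi)+I(\pi)$ is asymptotically independent of $\pi$ when $N$ is fixed
and $M\to\infty$. Thus BPCNML3 and the LIP solve asymptotically the same
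optimization problem. Conditions A1--A4 are ordinary regularity conditions on the
likelihood. Condition A5 requires $\E_\theta\log Z(x^N)$ to become independent of
$\theta$. In their Remark~2 the authors argued that A5 should hold because a long
future outweighs a short past, and they posed the problem of finding sufficient
conditions for it.

We ask how much of their conclusion survives without A5. We work with steep
one-parameter natural exponential families, where A1--A4 always hold and
$R^*_M=\frac12\log M+O(1)$, and we assume that CNML3 exists. The answer depends on
the sample space.
\begin{enumerate}
\item For every integer-valued family, A5 holds and $\RBP=R^*_M+o(1)$
(Theorem~\ref{thm:lattice}).
\item For every family whose Lebesgue densities are bounded uniformly on $K$, we have
$\RBP\le2R^*_M+O(1)$ (Theorem~\ref{thm:upper}). The factor $2$ cannot be lowered,
even for smooth log-concave densities on $(0,1)$ (Theorem~\ref{thm:sharp}). Already
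for the inverse Gaussian family, A5 fails and $\RBP-R^*_M$ stays away from zero
(Example~\ref{ex:ig}).
\item There is a family on a countable subset of $[0,1]$ for which $\hat\pi$ is a
point mass for all large $M$, so that $\RBP$ is of order $M$
(Theorem~\ref{thm:collapse}). No prior on $K$ gives a larger order.
\end{enumerate}

The heuristic for A5 breaks down for the following reason. The observations move the
MLE by an amount of order $1/M$, which is negligible at any fixed interior
parameter. The integral $Z(x^N)$, however, runs over all future samples. It can be
dominated by samples near the edge of the model, where the variance is so small
that a shift of order $1/M$ changes the likelihood substantially. Our constructions
exploit this effect. Our upper bounds rest on a Harnack-type inequality that limits
it, with constants that do not depend on the family (Lemma~\ref{lem:harnack}).

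Much of the earlier work on conditional regret concerns CNML2.
\citet{Bartlett2013} classified the one-parameter exponential families in which
CNML2 is the Bayesian predictive density based on Jeffreys prior.
\citet{GH2009} and \citet{Harremoes2013} studied when Shtarkov and Jeffreys integrals
are finite on unrestricted parameter spaces, and gave a family in which the first
is finite and the second is not. Their work is the closest in spirit to our
constructions, but it does not treat CNML3 or Bayes projections. \citet{KK2014}
checked A5 for individual models, among them the multinomial and the normal location
model. We are not aware of an earlier counterexample to A5, or of a comparison of
$\RBP$ with $R^*_M$ that does without it.

Section~\ref{sec:prelim} sets up the model and reduces the problem to the study of
$Z$. Section~\ref{sec:main} contains the bounds and the constructions, and
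Section~\ref{sec:conc} lists the remaining questions. Auxiliary lemmas are proved in
the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Exponential Families}

Let $\mu$ be a nondegenerate probability measure on $\mathbf R$ such that
$\psi(\eta):=\log\int e^{\eta z}\dd\mu(z)$ is finite near $0$. Let $\Theta^\circ$ be
the interior of the convex hull of its support. We assume steepness: $\psi'$ maps
the interior of $\{\psi<\infty\}$ onto $\Theta^\circ$. This is automatic when the
support is bounded. We use the mean parameter $\theta=\psi'(\eta)$, so that
$p(z|\theta)=e^{\eta z-\psi(\eta)}$, and denote the variance by
$V(\theta)=\psi''(\eta)$. The parameter space $\Theta$ consists of $\Theta^\circ$ and
those of its endpoints that are atoms of $\mu$; such an endpoint indexes a point
mass. The MLE is then the sample mean, and the Kullback--Leibler divergence is
\begin{equation}\label{eq:kl}
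\KL(y,t)=\int_y^t\frac{s-y}{V(s)}\,\dd s\le\frac{(t-y)^2}{2\inf V},
\end{equation}
where the infimum is taken between $y$ and $t$.

Throughout, $K=[a,b]\subset\Theta^\circ$ with $a<b$, the number $N\ge1$ is fixed, and
$M\ge\max(N,2)$. Positive constants $c$ and $C$ may depend on the family, $K$ and
$N$, but not on $M$. We put $\osc_Kh:=\max_Kh-\min_Kh$.

Let $\bar x$ and $\bar y$ be the means of $x^N$ and $y^M$. Let $\mu_M$ be the law of
$\bar y$ under $\mu$, and let $f_\theta(y)$ be the density of $\bar y$ under $\theta$
with respect to $\mu_M$. Since
\begin{equation}\label{eq:score}
\partial_\theta\log f_\theta(y)=M(y-\theta)/V(\theta),
\end{equation}
the function $\theta\mapsto f_\theta(y)$ is unimodal with its peak at $y$. Define
\[
\eps:=\frac N{N+M},\qquad t(x,y):=\eps x+(1-\eps)y,\qquad
\dd S_M(y):=f_y(y)\,\dd\mu_M(y).
\]
Then $\hat\theta:=\hat\theta(x^N,y^M)=t(\bar x,\bar y)$. The normalizing constant
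depends only on $x=\bar x$, and we write it as
\begin{equation}\label{eq:Z}
Z(x)=\int f_{t(x,y)}(y)\,\dd\mu_M(y)=\int e^{-M\KL(y,t(x,y))}\,\dd S_M(y),\qquad x\in\Theta.
\end{equation}
For a compact interval $B\subset\Theta$, let
\[
\Lambda_M(B):=\int_B\frac{M\,\E_\theta|\bar y-\theta|}{2V(\theta)}\,\dd\theta.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] $\int\sup_{\theta\in B}f_\theta\,\dd\mu_M=1+\Lambda_M(B)$ and
$|S_M(B)-\Lambda_M(B)|\le1$. Moreover,
$\Lambda_M(B)\le\frac12\sqrt M\int_BV^{-1/2}\dd\theta$ and
$\Lambda_M(B)\le M\Lambda_1(B)$.
\item[(ii)] $Z\ge1$ on $\Theta$. For large $M$, $Z(x)\ge c\sqrt M$ whenever
$|x|\le\sqrt M$.
\item[(iii)] For every Borel set $A\subset\Theta$,
\[
\int_AZ(x)\,\dd x=\frac1\eps\int_{\Theta^\circ}P_t\Big(t+\frac MN(t-\bar y)\in A\Big)\,\dd t.
\]
\item[(iv)] If $\pi$ is uniform on a fixed subinterval of $K$, then
$I(\pi)\ge\frac12\log M-O(1)$. Furthermore, $R^*_M=\frac12\log M+O(1)$.
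\end{enumerate}
\end{lemma}

\subsection{Bayes Projection and Latent Information Priors}

Put
\[
g(\theta):=\E_\theta\log Z(\bar x),\qquad r(\theta):=R(\theta,q_{\mathrm{CNML3}}).
\]
As in \citet{KK2014}, the definitions give $D(\pi)=\int r\,\dd\pi-I(\pi)$. The next
lemma is the familiar equalizer property of capacity-achieving priors; see
\citet{Komaki2011} for the argument in multinomial submodels.

\begin{lemma}\label{lem:kkt}
Suppose that $g$ is finite on $K$. Then an LIP $\pi^*$ and a minimizer $\hat\pi$ of
$D$ exist, their predictive densities are almost everywhere unique, and
$\max_KR(\theta,p_{\pi^*})=I(\pi^*)=R^*_M$. A prior $\hat\pi$ minimizes $D$ if and
only if
\begin{equation}\label{eq:kkt}
R(\theta,p_{\hat\pi})\le r(\theta)-D(\hat\pi)\quad\text{for all }\theta\in K,
\end{equation}
and then equality holds on the support of $\hat\pi$.
\end{lemma}

\section{Main Results}\label{sec:main}

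We first recall the conditions of \citet{KK2014}, taking all their moment exponents
equal to two.
\begin{description}
\item[A1.] $\log p(z|\cdot)$ is Lipschitz near $K$, with a constant $L(z)$ such that
$\sup_K\E_\theta L^2<\infty$.
\item[A2.] $\sup_K\E_\theta|\hat\theta(z^k)-\theta|^2\to0$ as $k\to\infty$.
\item[A3.] $T(z):=\sup_{\theta\in K}\log\{p(z|\hat\theta(z))/p(z|\theta)\}$ satisfies
$\sup_K\E_\theta T^2<\infty$.
\item[A4.] $\E_\theta\log\{p(z^k|\hat\theta(z^k))/p(z^k|\theta)\}\to\frac12$ uniformly
on $K$ as $k\to\infty$.
\item[A5.] $g$ is finite on $K$ for large $M$, and $\osc_Kg\to0$ as $M\to\infty$.
\end{description}
We also need CNML3 to exist. The following weak form suffices.
\begin{description}
\item[E.] For every large $M$, there is at least one $x\in\Theta$ with $Z(x)<\infty$.
\end{description}

\begin{remark}
Condition E is not automatic. For the exponential distribution, $\dd S_M(y)$ is
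proportional to $\dd y/y$, and $\KL(y,t(x,y))$ stays bounded as $y\to\infty$. Hence
$Z\equiv\infty$ in that model.
\end{remark}

\begin{lemma}\label{lem:regular}
Every family of Section~\ref{sec:prelim} satisfies A1--A4. For $\theta,\theta'\in K$,
\begin{equation}\label{eq:r}
r(\theta)-M\KL(\theta,\theta')=g(\theta)-M\,\E_\theta\KL(\hat\theta,\theta').
\end{equation}
In particular, $r=g-\frac12+o(1)$ uniformly on $K$.
\end{lemma}

\begin{lemma}\label{lem:risk}
Suppose that $g$ is finite on $K$ for large $M$. Then
\begin{equation}\label{eq:up}
0\le\RBP-R^*_M\le\osc_Kg+o(1).
\end{equation}
If $J\subset K$ is a fixed closed interval of positive length, then there is $c_J>0$
such that, for large $M$ and uniformly in $\pi\in\mathcal P_K$,
\begin{equation}\label{eq:low}
\RBP\ge\min\Big\{c_JM,\ \min_Jg-\int g\,\dd\pi+I(\pi)-o(1)\Big\}.
\end{equation}
\end{lemma}

It remains to see how strongly $Z(x)$ can depend on $x$. For $\rho>0$, write
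$Z=Z_\rho^{\mathrm{near}}+Z_\rho^{\mathrm{far}}$, where the two terms are the
contributions of $|y|\le5\rho$ and $|y|>5\rho$ to \eqref{eq:Z}. For an
integer-valued family, $\E_\theta(z-m)(z-m-1)\ge0$ for every integer $m$. Taking
$m=\lfloor\theta\rfloor$ gives
\begin{equation}\label{eq:latticeV}
V(\theta)\ge\tfrac12\dist(\theta,\mathbf Z).
\end{equation}
The following inequality is the main tool for the upper bounds.

\begin{lemma}\label{lem:harnack}
Let $\rho>0$, $\kappa\ge1$ and $x,x'\in\Theta\cap[-\rho,\rho]$. Then
\[
Z_\rho^{\mathrm{far}}(x')\le e^{3/\kappa}\big\{Z_\rho^{\mathrm{far}}(x)+W\big\},\qquad W=50\kappa/\eps.
\]
If the family is integer-valued and $\rho\ge1$, the inequality also holds with
$W=C(\kappa\rho)^2\log M$, where $C$ depends only on $N$.
\end{lemma}

\begin{proof}
By reflection we may assume $x<x'$. By unimodality, the contribution of $y<-5\rho$
does not increase when $x$ is replaced by $x'$. We therefore consider $y>5\rho$.

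As $u$ runs over $[x,x']$, the point $t=t(u,y)$ runs over an interval of length at
most $2\rho\eps$. There $t\ge2\rho$ and $y-t=(N/M)(t-u)$, so
\begin{equation}\label{eq:gap}
\frac{Nt}{2M}\le y-t\le\frac{3Nt}{2M}.
\end{equation}
Call $t\in\Theta^\circ$ \emph{bad} if $t\ge2\rho$ and $V(t)<\kappa\rho N\eps t$. At
the other points of the interval, \eqref{eq:score} and \eqref{eq:gap} give
$\partial_t\log f_t(y)\le3/(2\kappa\rho\eps)$. By Gronwall's inequality,
\[
f_{t(x',y)}(y)\le e^{3/\kappa}\Big\{f_{t(x,y)}(y)
+\int_{t(x,y)}^{t(x',y)}\mathbf 1_{\{t\text{ bad}\}}\,\partial_tf_t(y)\,\dd t\Big\}.
\]
Let $W_0$ be the $\mu_M$-integral of the last term over $y>5\rho$. We show that
$W_0\le W$.

Put $\gamma:=N/(4M)$, so that $\eps/4\le\gamma\le\eps/2\le1/4$. Divide
$[2\rho,\infty)$ into cells $[s_j,s_{j+1})$, where $s_j:=2\rho(1+\gamma)^j$. If $t$
is in the $j$th cell, then \eqref{eq:gap} forces $y\ge(1+2\gamma)s_j$, and
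$\partial_tf_t(y)\ge0$ for all such $y$. By Tonelli's theorem,
\[
W_0\le\sum_j\int_{s_j}^{s_{j+1}}\mathbf 1_{\{t\text{ bad}\}}\,G_j'(t)\,\dd t,\qquad
G_j(t):=P_t\big(\bar y\ge(1+2\gamma)s_j\big).
\]
The function $G_j$ is nonnegative and nondecreasing. Hence the $j$th term is at most
the supremum of $G_j$ over the bad points of the cell. At such a point, Chebyshev's
inequality gives
\[
G_j(t)\le\frac{V(t)}{M\gamma^2s_j^2}\le\frac{20\kappa\rho}{s_j}
\le\frac{100\kappa\rho}\eps\int_{s_j}^{s_{j+1}}\frac{\dd s}{s^2}.
\]
Let $\mathcal B$ be the union of the cells that contain a bad point. Then
\begin{equation}\label{eq:W}
W_0\le\frac{100\kappa\rho}\eps\int_{\mathcal B}\frac{\dd s}{s^2}\le\frac{50\kappa}\eps.
\end{equation}

Now let the family be integer-valued and $\rho\ge1$. If $s$ shares a cell with a bad
point $t$, then \eqref{eq:latticeV} gives
$\dist(s,\mathbf Z)\le2V(t)+\gamma s\le\beta s$, where $\beta:=3\kappa\rho N\eps$.
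Thus $\mathcal B\cap[m,m+1]$ has length at most $4\beta m$ for each integer $m\ge1$,
and
\[
\int_{\mathcal B}\frac{\dd s}{s^2}\le4\beta(1+\log M)+\frac1M.
\]
The first inequality in \eqref{eq:W} yields the second claim.
\end{proof}

Our first theorem gives a general sufficient condition for A5.

\begin{theorem}\label{thm:lattice}
Every integer-valued family that satisfies E also satisfies A5. Consequently,
$\RBP=R^*_M+o(1)$.
\end{theorem}

\begin{proof}
For $x,x'\in\Theta$, let $\rho_0:=\max(1,|x|,|x'|)$. The quantity
$Z^{\mathrm{near}}_{\rho_0}(x')$ is a sum of at most $10\rho_0M+1$ probabilities.
Lemma~\ref{lem:harnack} with $\kappa=1$ and the bound $Z\ge1$ therefore give
\begin{equation}\label{eq:crude}
Z(x')\le C\rho_0M\,Z(x).
\end{equation}
By E, it follows that $Z$ and $g$ are finite.

Next let $\rho=\kappa=M^{1/10}$ and $|x|,|x'|\le\rho$. The second part of
Lemma~\ref{lem:harnack} gives
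\[
Z^{\mathrm{far}}_\rho(x')\le(1+o(1))Z^{\mathrm{far}}_\rho(x)+o(\sqrt M).
\]
For the near part, put $\delta:=M^{-1/2}$. By Lemma~\ref{lem:basic}(i) and
\eqref{eq:latticeV}, the points of $[-5\rho,5\rho]$ within $\delta$ of an integer have
total $S_M$-measure at most $C\rho(1+\sqrt{M\delta})=o(\sqrt M)$. For every other $y$
in this interval, $|t(x,y)-y|\le6\rho\eps\le\delta/2$ when $M$ is large. By
\eqref{eq:kl} and \eqref{eq:latticeV},
\[
M\KL(y,t(x,y))\le72M\rho^2\eps^2/\delta=o(1).
\]
Hence
\[
Z^{\mathrm{near}}_\rho(x')\le S_M([-5\rho,5\rho])
\le(1+o(1))Z^{\mathrm{near}}_\rho(x)+o(\sqrt M).
\]
Since $Z(x)\ge c\sqrt M$, we obtain $Z(x')\le(1+o(1))Z(x)$ uniformly for
$|x|,|x'|\le M^{1/10}$.

Finally, let $x$ and $x'$ be independent sample means drawn under $\theta\in K$ and
$\theta'\in K$. Then $\E\rho_0^2\le C$, and \eqref{eq:crude} gives
\[
g(\theta')-g(\theta)\le o(1)+\E\big[\log(C\rho_0M);\ \rho_0>M^{1/10}\big]=o(1)
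\]
uniformly. This is A5, and \eqref{eq:up} gives the statement about the risk.
\end{proof}

For continuous families the same lemma gives a weaker conclusion.

\begin{theorem}\label{thm:upper}
Suppose that E holds and that the distributions indexed by $K$ have uniformly bounded
Lebesgue densities. Then $\osc_Kg\le\frac12\log M+O(1)$, and
\[
\RBP\le2R^*_M+O(1).
\]
\end{theorem}

\begin{proof}
If $|x|\le\rho$ and $|y|\le5\rho$, then $|t(x,y)|\le5\rho$. Substituting $t=t(x,y)$
for $x$ and integrating over $y$ first, we get
\[
\int_{\Theta\cap[-\rho,\rho]}Z^{\mathrm{near}}_\rho(x)\,\dd x\le10\rho/\eps.
\]
Therefore
\[
U(x):=\eps\sum_{j\ge0}4^{-j}Z^{\mathrm{near}}_{2^j}(x)\,\mathbf 1_{\{|x|\le2^j\}}
\]
has Lebesgue integral at most $20$. The density of $\bar x$ is bounded uniformly on
$K$, so $\E_\theta U(\bar x)\le C$.

Given $x$ and $x'$, let $\rho$ be the smallest power of two that is at least
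$\max(1,|x|,|x'|)$. Lemma~\ref{lem:harnack} with $\kappa=1$ gives
\[
Z(x')\le\frac{\rho^2U(x')}\eps+e^3\Big\{Z(x)+\frac{50}\eps\Big\}
\le\rho^2\{U(x')+51e^3\}\max\Big\{Z(x),\frac1\eps\Big\}.
\]
Choosing $x$ as in E shows that $g$ is finite. Now let $x$ and $x'$ be independent
sample means drawn under $\theta$ and $\theta'$. Taking logarithms and expectations,
\[
g(\theta')-g(\theta)\le C+\E_\theta\log_+\frac1{\eps Z(\bar x)}.
\]
By Lemma~\ref{lem:basic}(ii), the last term is at most
$\frac12\log M+C+P_\theta(|\bar x|>\sqrt M)\log(1/\eps)$, and the probability is
$O(1/M)$. The theorem follows from \eqref{eq:up} and Lemma~\ref{lem:basic}(iv).
\end{proof}

A loss already occurs in a classical model.

\begin{example}[Inverse Gaussian Distributions]\label{ex:ig}
Consider the Lebesgue densities $(2\pi z^3)^{-1/2}\exp\{-(z-\theta)^2/(2\theta^2z)\}$,
where $z,\theta>0$. We show that for every $N$ and $K$, condition A5 fails and
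\begin{equation}\label{eq:ig}
\liminf_{M\to\infty}\,(\RBP-R^*_M)>0.
\end{equation}

Here $\KL(y,t)=(y-t)^2/(2yt^2)$ and $\dd S_M(y)=\{M/(2\pi y^3)\}^{1/2}\dd y$. Put
$\omega:=(M\eps^2)^{1/3}$ and substitute $y=\omega u$ in \eqref{eq:Z}. Then
$Z(x)=\{M/(2\pi\omega)\}^{1/2}H_M(x)$, where
\[
H_M(x):=\int_0^\infty u^{-3/2}e^{-Q(u)}\dd u,\qquad
Q(u):=\frac{(x-\omega u)^2}{2u\{\eps x/\omega+(1-\eps)u\}^2}.
\]
Both $\omega$ and $\eps/\omega$ tend to zero. Once they are at most one, we have
$Q(u)\ge1/(18u)$ for $u<x/2$ and $Q(u)\le2$ for $u\ge1+x$. Thus
$c(1+x)^{-1/2}\le H_M(x)\le C(1+x^{-1/2})$, and dominated convergence gives
\[
H_M(x)\to\int_0^\infty u^{-3/2}e^{-x^2/(2u^3)}\dd u=\text{const}\cdot x^{-1/3}.
\]
The influence of the observations therefore never disappears. Moreover,
$|\log H_M(x)|\le C+|\log x|$, and the densities of $\bar x$ for $\theta\in K$ are
dominated by a multiple of the sum of those at $a$ and $b$. Hence, uniformly on $K$,
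\[
g(\theta)=C_M+G(\theta)+o(1),\qquad G(\theta):=-\tfrac13\E_\theta\log\bar x,
\]
where $C_M$ does not depend on $\theta$. The function $G$ is continuous and strictly
decreasing, so A5 fails.

To prove \eqref{eq:ig}, we check that the LIP does not concentrate at $a$. For a
compact interval $B$, let
\begin{equation}\label{eq:qB}
q_B(y^M):=\frac{\sup_{\theta\in B}p(y^M|\theta)}{1+\Lambda_M(B)}.
\end{equation}
This is a density whose risk on $B$ is at most $\log(1+\Lambda_M(B))$. Take
$B=[a,a+s]\subset K$ with $s<1$, and use the predictive density $(q_B+q_K)/2$. For
$M\ge s^{-2}$, Lemma~\ref{lem:basic}(i) gives
\[
R^*_M=I(\pi^*)\le\tfrac12\log M+C+\pi^*(B)\log s,
\]
with $C$ independent of $s$. By Lemma~\ref{lem:basic}(iv), we can fix $s$ so that
$\pi^*(B)\le\frac12$ for all large $M$. Apply \eqref{eq:low} with $\pi=\pi^*$ and
$J=[a,a+s']$, and then let $s'\to0$. The limit inferior in \eqref{eq:ig} is at least
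$\{G(a)-G(a+s)\}/2>0$.
\end{example}

We now show that the constant in Theorem~\ref{thm:upper} is the best possible.

\begin{theorem}\label{thm:sharp}
There is a bounded, infinitely differentiable, log-concave density on $(0,1)$ whose
exponential family satisfies A1--A4 and E and has the following property. For every
$N\ge1$ and $\delta>0$ there is a compact interval $K_0\subset(0,1)$ such that, for
every $K\supset K_0$,
\[
\limsup_{M\to\infty}\frac{\RBP}{R^*_M}\ge2-\delta.
\]
\end{theorem}

The family has ever shorter intervals near $0$ on which the variance is small and of
constant order. Consider a horizon at which one of these variances is about
$1/(M\log M)$. The corresponding interval then contributes almost $M$ to $Z(x)$ when
$x$ is small, while $Z$ is only about $\sqrt M$ on average in the middle of $(0,1)$.

\begin{proof}
\emph{Step 1: the family.} Let $n_j:=2^{j!}$ and $h_j:=2^{-j}/n_j$. Let $\mu$ be the
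law of
\[
\sum_{j\ge1}h_j\sum_{i=1}^{n_j}U_{j,i},
\]
where the $U_{j,i}$ are independent and uniform on $[0,1]$. This law is symmetric
about $\frac12$, has support $[0,1]$, and has a bounded $C^\infty$ density.
Lemma~\ref{lem:basic}(iii) gives
\begin{equation}\label{eq:total}
\int_0^1Z(x)\,\dd x\le1/\eps,
\end{equation}
so E holds and $g$ is finite.

Log-concavity is preserved by convolution, weak limits and exponential tilting
\citep{SW2014}. Thus $\mu$, and the law of $\bar y$ under every $\theta$, are
log-concave. A log-concave density on $\mathbf R$ with variance one is bounded by one
\citep[Lemma~5.5]{LV2007}. It follows that
\begin{equation}\label{eq:lc}
\text{the density of }\bar y\text{ is at most }\sqrt{M/V(\theta)},
\quad\text{and hence}\quad\E_\theta|\bar y-\theta|\ge\tfrac14\sqrt{V(\theta)/M}.
\end{equation}

The density proportional to $e^{su}$ on $[0,1]$ has variance
$v(s)=s^{-2}-\{2\sinh(s/2)\}^{-2}$, which satisfies $0<v(s)\le\min(\frac14,s^{-2})$.
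Its mean is at most $1/|s|$ when $s<0$. We have
$\psi''(\eta)=\sum_jn_jh_j^2v(h_j\eta)$. For a large index $k$, put
\[
n:=n_k,\qquad h:=h_k,\qquad\sigma^2:=nh^2=4^{-k}/n,\qquad m:=\sum_{j<k}n_j,\qquad
T:=\sqrt{2m}/\sigma.
\]
As $k\to\infty$, we have $m=n^{o(1)}$, $\sigma^{-2}=n^{1+o(1)}$ and $T=n^{1/2+o(1)}$.
Splitting the sum at $j=k$ gives $\psi''(\eta)\le m\min(1,\eta^{-2})+\sigma^2/2$.
Therefore
\begin{equation}\label{eq:psi}
\psi''(\eta)\le\sigma^2\quad(|\eta|\ge T),\qquad
\int_{-T}^T\sqrt{\psi''}\,\dd\eta\le2\sqrt{2m}\,(1+\log T)=n^{o(1)}.
\end{equation}
The same splitting gives $\psi'(-T)\le m/T+2^{1-k}\to0$.

Let $0<\delta<\frac13$; we prove the bound $2-6\delta$. Put
$J':=[\frac13,\frac23]$, and choose $\alpha\in(0,\frac13)$ such that
$P_\theta(\bar x\notin[\alpha,1-\alpha])\le\delta$ for all $\theta\in J'$. Define
\[
v_0:=\min_{1\le|s|\le4}v(s),\qquad\beta:=\alpha\sqrt{v_0\delta/2},\qquad
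J:=[\delta\beta/2,\delta\beta],\qquad K_0:=[\delta\beta/2,\tfrac23].
\]
We use the horizons
\[
M=M_k:=\Big\lfloor\frac{N^2\alpha^2}{4\sigma^2\log n}\Big\rfloor=n^{1+o(1)}.
\]

\emph{Step 2: $g$ is small on $J'$.} Apply Lemma~\ref{lem:basic}(iii) with
$A=[\alpha,1-\alpha]$, and write $t=\psi'(\eta)$. If $\eta<-T$, then $t\le\alpha/2$ for
large $k$, and the event in the lemma implies $\bar y\le t-N\alpha/(2M)$. Since
$\psi''\le\sigma^2$ on $(-\infty,\eta]$, Chernoff's bound shows that its probability
is at most
\[
\exp\Big(-\frac{N^2\alpha^2}{8M\sigma^2}\Big)\le n^{-1/2}.
\]
The case $\eta>T$ is symmetric. If $|\eta|\le T$, the event confines $\bar y$ to an
interval of length $N/M$. Its probability is then at most $N/\sqrt{MV(t)}$ by
\eqref{eq:lc}. Because $V^{-1/2}\dd t=\sqrt{\psi''}\,\dd\eta$, \eqref{eq:psi} gives
\begin{equation}\label{eq:middle}
\int_\alpha^{1-\alpha}Z(x)\,\dd x\le\frac1\eps\Big(n^{-1/2}+\frac{n^{o(1)}}{\sqrt M}\Big)=M^{1/2+o(1)}.
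\end{equation}
For any event $F$, Jensen's inequality gives
$\E[\log Z;F]\le P(F)\log_+\E[Z;F]+1$. We use this for
$F=\{\alpha\le\bar x\le1-\alpha\}$ and for its complement. The density of $\bar x$ is
bounded, so \eqref{eq:middle} and \eqref{eq:total} yield
\begin{equation}\label{eq:gsmall}
\max_{J'}g\le(\tfrac12+\delta+o(1))\log M.
\end{equation}

\emph{Step 3: $g$ is large on $J$.} Let $B:=\psi'([-3/h,-2/h])$ and
$B^+:=\psi'([-4/h,-1/h])$. On $B^+$, the $k$th term of $\psi''$ gives
$V\ge v_0\sigma^2$. For large $k$ we have $1/h\ge T$, and so $B^+\subset(0,\beta)$. Each
component of $B^+\setminus B$ has length at least $v_0\sigma^2/h=v_02^{-k}$, which
exceeds $\eps$ for large $k$. Thus, for $0<x<\beta$ and $y\in B$, the point $t(x,y)$
lies in $B^+$ and within $N\beta/M$ of $y$. By \eqref{eq:kl},
\[
M\KL(y,t(x,y))\le\frac{N^2\beta^2}{2v_0M\sigma^2}=(\delta+o(1))\log M.
\]
By Lemma~\ref{lem:basic}(i) and \eqref{eq:lc},
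\[
S_M(B)+1\ge\frac{\sqrt M}8\int_{-3/h}^{-2/h}\sqrt{\psi''}\,\dd\eta
\ge\frac{\sqrt{v_0Mn}}8=M^{1+o(1)}.
\]
Hence \eqref{eq:Z} gives $\log Z(x)\ge(1-\delta-o(1))\log M$ uniformly on $(0,\beta)$.
For $\theta\in J$, Markov's inequality gives $P_\theta(\bar x\ge\beta)\le\delta$. Since
$Z\ge1$,
\begin{equation}\label{eq:glarge}
\min_Jg\ge(1-2\delta-o(1))\log M.
\end{equation}

Now apply \eqref{eq:low} with $\pi$ uniform on $J'$. By \eqref{eq:gsmall},
\eqref{eq:glarge} and Lemma~\ref{lem:basic}(iv),
\[
\RBP\ge(1-3\delta-o(1))\log M=(2-6\delta-o(1))R^*_M
\]
along $M=M_k$.
\end{proof}

Our last theorem shows that some hypothesis on the sample space is needed for any
constant factor to hold.

\begin{theorem}\label{thm:collapse}
There is an exponential family on a countable subset of $(0,1]$, with
$\Theta=(0,1]$, that has the following properties for every $N\ge1$ and every
$K=[a,b]\subset(0,1)$. Conditions A1--A4 hold, and both $Z$ and the risk of CNML3 are
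finite. For all large $M$, the unique minimizer of $D$ is the point mass at $b$. Thus
BPCNML3 equals $p(y^M|b)$ whatever the observations are, and
\[
\RBP=M\KL(a,b),\qquad\text{whereas}\quad R^*_M=\tfrac12\log M+O(1).
\]
\end{theorem}

We first describe the family. Its atoms are $1=z_0>z_1>\cdots\to0$, and $\mu$ is
proportional to $\sum_iw_i\delta_{z_i}$. The weights are chosen so that the family
passes through a succession of almost two-point distributions. Put $w_0:=1$ and
$\lambda_0:=0$, and for $i\ge1$ define
\begin{gather*}
\Delta_i:=z_{i-1}-z_i,\qquad\Delta_i^*:=\min_{j\le i}\Delta_j,\qquad
\tau_i:=2^{-i}\Delta^*_i/10,\\
\lambda_i:=\lambda_{i-1}+\frac{\log(1/\tau_i)}{\Delta^*_i},\qquad
w_i:=w_{i-1}e^{-\lambda_i\Delta_i}.
\end{gather*}
Note that $w_i$ depends only on $z_0,\ldots,z_i$.

The atoms are placed in blocks $k=0,1,\ldots$. Let $c_k:=2^{-k}$ and $h_k:=1/(k+2)$.
Suppose that the atoms down to $c_k$ have been placed, and let $\omega_k\le1$ be the
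weight of $c_k$. Block $k$ consists of the points
\[
c_k-\ell_{k,j},\qquad\ell_{k,j}:=c_{k+1}(1-h_k)^j,\qquad
0\le j\le L_k:=\big\lceil\exp\{(2/\omega_k)^k\}\big\rceil.
\]
Its lowest point is $c_{k+1}$, so the construction continues.

\begin{lemma}\label{lem:discrete}
For this family:
\begin{enumerate}
\item[(i)] $Z(c_k)\ge3^{-M}L_k$ whenever $\eps\le h_k/4$;
\item[(ii)] $Z(x)\le CM$ for $a\le x\le1$;
\item[(iii)] for each $M$, $Z$ is finite on $(0,1]$ and $g$ is finite on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
The regularity and finiteness claims follow from Lemmas~\ref{lem:regular}
and~\ref{lem:discrete}(iii). By \eqref{eq:r},
\[
\varphi(\theta):=r(\theta)-M\KL(\theta,b)=g(\theta)-M\,\E_\theta\KL(\hat\theta,b).
\]
We show that $\varphi$ is strictly decreasing on $K$ for large $M$.

Let $k:=\lfloor1/(4\eps)\rfloor-2$. For large $M$ we have $\eps\le h_k/4$, $k\ge N$ and
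$c_k\le a/2$. Differentiation in the natural parameter gives
\[
\frac{\dd g}{\dd\eta}=N\,\E_\theta\big[(\bar x-\theta)\log Z(\bar x)\big].
\]
The event $\bar x\ge a$ contributes at most $N\log(CM)$ by
Lemma~\ref{lem:discrete}(ii). On its complement the integrand is nonpositive, and we
keep only the event $x_1=\cdots=x_N=c_k$. This event has probability at least
$c\,\omega_k^N$, and $\omega_k^N\log L_k\ge2^k$. Lemma~\ref{lem:discrete}(i) therefore
gives
\[
\frac{\dd g}{\dd\eta}\le CM-c\,2^k\qquad\text{on }K.
\]
For the other term, $|\hat\theta-\theta|\le1$ and convexity of $\KL(\cdot,b)$ give
\[
\Big|\frac{\dd}{\dd\eta}M\,\E_\theta\KL(\hat\theta,b)\Big|
\le M(N+M)\,\E_\theta\KL(x_1,b)\le CM^2,
\]
where the last step uses A3. Since $k\ge M/(4N)-3$, the term $c\,2^k$ dominates, and
$\varphi$ is strictly decreasing.

The density $p(y^M|b)$ has risk $M\KL(\theta,b)$, so
$I(\pi)\le\int M\KL(\theta,b)\,\dd\pi$. For every $\pi\ne\delta_b$ it follows that
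\[
D(\pi)\ge\int\varphi\,\dd\pi>\varphi(b)=D(\delta_b).
\]
Thus $\hat\pi=\delta_b$, and its risk is largest at $\theta=a$.
\end{proof}

\begin{remark}
By Jensen's inequality, every prior on $K$ gives a predictive density with risk at
most $M\max_{\theta,\theta'\in K}\KL(\theta,\theta')$ on $K$. The order $M$ in
Theorem~\ref{thm:collapse} is therefore the largest possible.
\end{remark}

\begin{remark}
The lower bounds extend to every dimension $d$. Take the $d$-fold product of a family,
with priors on $K^d$. Then CNML3 factorizes and the risks of product densities add.
Hence $\hat\pi^{\otimes d}$ satisfies \eqref{eq:kkt}, and $(\pi^*)^{\otimes d}$
satisfies the corresponding inequality for the LIP. By the last paragraph of the
proof of Lemma~\ref{lem:kkt}, both $\RBP$ and $R^*_M$ are multiplied by $d$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We compared BPCNML3 with the minimax predictive density based on the LIP, in steep
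one-parameter exponential families for which CNML3 exists. Condition A5 of
\citet{KK2014} is redundant for integer-valued families. For families with bounded
densities, removing it costs at most a factor of two in the leading term of the
worst-case risk, and no smaller factor is valid. For general discrete families, the
risk can rise from order $\log M$ to order $M$. The relation between CNML3 and LIPs
thus depends on the model far from the set that carries the prior.

Two questions remain open. Theorem~\ref{thm:sharp} uses a sparse sequence of
horizons, and we have not determined how large $\liminf_M\RBP/R^*_M$ can be for
bounded densities. Also, Lemma~\ref{lem:harnack} relies on the order of the real line,
and we do not know whether Theorems~\ref{thm:lattice} and~\ref{thm:upper} hold for
general multiparameter families.

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}
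\begin{proof}
(i) Let $B=[u,v]$. By unimodality,
\[
\sup_{\theta\in B}f_\theta(y)=f_u(y)+\int_u^v(\partial_\theta f_\theta(y))_+\,\dd\theta.
\]
Integrating over $y$ and using \eqref{eq:score} gives $1+\Lambda_M(B)$. The same
integral equals $S_M(B)+P_u(\bar y<u)+P_v(\bar y>v)$, which proves the second claim.
The two bounds on $\Lambda_M$ follow from
$\E_\theta|\bar y-\theta|\le\sqrt{V(\theta)/M}$ and
$\E_\theta|\bar y-\theta|\le\E_\theta|y_1-\theta|$.

(ii) The point $t(x,y)$ lies between $x$ and $y$. Hence $f_{t(x,y)}(y)\ge f_x(y)$ and
$Z\ge1$. Fix a compact interval $B$ of positive length in the interior of $K$. The
fourth moment of $\xi:=\sqrt M(\bar y-\theta)$ is bounded on $K$, and
$\E\xi^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$. Thus $\E|\xi|\ge c$, and
$S_M(B)\ge c\sqrt M$ for large $M$. For $y\in B$ and $|x|\le\sqrt M$, we have
$|t(x,y)-y|\le C/\sqrt M$. So $M\KL(y,t(x,y))\le C$ by \eqref{eq:kl}, and
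\eqref{eq:Z} gives the claim.

(iii) For fixed $y$, substitute $t=t(x,y)$. Then $x=t+(M/N)(t-y)$ and
$\dd x=\dd t/\eps$. Apply Tonelli's theorem.

(iv) Let $\pi$ be uniform on $J$. By the chain rule for mutual information,
$I(\pi)=I(\theta;x^N,y^M)-I(\theta;x^N)$. The second term is at most
$N\max_{K\times K}\KL$. The normal distribution maximizes entropy under a
second-moment constraint, so the first term is at least
\[
\log|J|-\tfrac12\log\{2\pi e\,\E(\hat\theta-\theta)^2\}\ge\tfrac12\log M-O(1).
\]
Finally, $I(\pi)\le R^*_M$, and the density $q_K$ of \eqref{eq:qB} shows that
$R^*_M\le\log(1+\Lambda_M(K))\le\frac12\log M+C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kkt}}
\begin{proof}
For fixed $k$, uniformly in $\theta\in K$ and $\pi\in\mathcal P_K$,
\[
p(z^k|\theta)\le C_k\{p(z^k|a)+p(z^k|b)\},\qquad
\Big|\log\frac{\int p(z^k|\theta')\,\dd\pi(\theta')}{p(z^k|\theta)}\Big|\le C\sum_{i=1}^k(1+|z_i|).
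\]
By dominated convergence, each $R(\cdot,p_\pi)$ is continuous on $K$. So is $r$, by
\eqref{eq:r}, whose proof does not use this lemma. The functional
$I(\pi)=\min_{\pi'}\int R(\theta,p_{\pi'})\,\dd\pi$ is upper semicontinuous. For $h=0$
or $h=r$, the functional $\Phi(\pi):=\int h\,\dd\pi-I(\pi)$ therefore has a minimizer
$\pi$ on the compact set $\mathcal P_K$.

Fix $\theta\in K$ and put $\pi_s:=(1-s)\pi+s\delta_\theta$. Then
$I(\pi_s)\ge(1-s)I(\pi)+sR(\theta,p_{\pi_s})$. Together with
$\Phi(\pi)\le\Phi(\pi_s)$, this gives $R(\theta,p_{\pi_s})\le h(\theta)-\Phi(\pi)$.
Letting $s\to0$, we obtain
\begin{equation}\label{eq:kkt2}
R(\theta,p_\pi)\le h(\theta)-\Phi(\pi),\qquad\theta\in K.
\end{equation}
Both sides are continuous and have the same $\pi$-integral, so they agree on the
support of $\pi$. For $h=r$, this is \eqref{eq:kkt}. For $h=0$, it gives
$\max_KR(\theta,p_{\pi^*})\le I(\pi^*)\le R^*_M$.

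Conversely, suppose that $\pi$ satisfies \eqref{eq:kkt2}. For any prior $\pi'$,
\[
\Phi(\pi')=\int\{h(\theta)-R(\theta,p_\pi)\}\,\dd\pi'
+\int\E_\theta\log\frac{p_{\pi'}(y^M|x^N)}{p_\pi(y^M|x^N)}\,\dd\pi'\ge\Phi(\pi),
\]
because the last integral is a conditional Kullback--Leibler divergence. Equality
forces $p_{\pi'}=p_\pi$ almost everywhere.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}
\begin{proof}
Condition A1 follows from $\partial_\theta\log p(z|\theta)=(z-\theta)/V(\theta)$, and
A2 from $\E_\theta(\bar z-\theta)^2=V(\theta)/k$. The log-likelihood ratio in A4 is
$k\KL(\bar z,\theta)$. Chernoff's bound, applied on each side of $\theta$, gives
\begin{equation}\label{eq:chernoff}
P_\theta\big(k\KL(\bar z,\theta)\ge s\big)\le2e^{-s}.
\end{equation}
For $\theta\in K$ we have $0\le T(z)\le\KL(z,\theta)+C(1+|z|)$, so \eqref{eq:chernoff}
with $k=1$ gives A3. By the Berry--Esseen theorem and the integral in \eqref{eq:kl},
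$k\KL(\bar z,\theta)$ converges in law to $\frac12\chi^2_1$, uniformly on $K$. It is
uniformly integrable by \eqref{eq:chernoff}, and A4 follows.

Write $z_1,\ldots,z_{N+M}$ for the combined sample. The variables
$\log\{p(z_i|\hat\theta)/p(z_i|\theta')\}$ are exchangeable, and their sum is
$(N+M)\KL(\hat\theta,\theta')\ge0$. Each is bounded above by the integrable variable
$T(z_i)$. Hence each is integrable, with mean $\E_\theta\KL(\hat\theta,\theta')$.
Summing over the $M$ future variables proves \eqref{eq:r}. The last claim follows from
A4 on taking $\theta'=\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:risk}}
\begin{proof}
We have $D(\hat\pi)\ge\min_Kr-R^*_M$. Thus \eqref{eq:kkt} gives
$\RBP\le R^*_M+\osc_Kr$, and \eqref{eq:up} follows from Lemma~\ref{lem:regular}.

Suppose that the support of $\hat\pi$ contains a point $\theta\in J$. Equality in
\eqref{eq:kkt} gives
\[
R(\theta,p_{\hat\pi})=r(\theta)-D(\hat\pi)\ge\min_Jr-D(\pi)
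=\min_Jg-\int g\,\dd\pi+I(\pi)+o(1).
\]
Otherwise, write $J=[\theta-2s,\theta+2s]$ and let $F:=\{|\bar y-\theta|\le s\}$. For
large $M$, $P_\theta(F)\ge\frac12$. By Chernoff's bound,
$P_{\theta'}(F)\le\exp\{-Ms^2/(2\max_KV)\}$ for all $\theta'\in K\setminus J$. The same
bound holds under $p_{\hat\pi}(\cdot|x^N)$, which is a mixture over such $\theta'$. The
data processing inequality now gives
$R(\theta,p_{\hat\pi})\ge Ms^2/(4\max_KV)-\log2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:discrete}}
\begin{proof}
For $i\ge1$, let $m_i:=\psi'(-\lambda_i)$. Then
\[
\frac{P_{m_i}(z_j)}{P_{m_i}(z_{j-1})}=\exp\{(\lambda_i-\lambda_j)\Delta_j\}.
\]
This ratio is $1$ for $j=i$, at most $\tau_j\le\tau_i$ for $j>i$, and at least
$1/\tau_i$ for $j<i$. Summing over $j$, we find
\begin{equation}\label{eq:two}
P_{m_i}(z\notin\{z_{i-1},z_i\})\le\tau_i,\qquad P_{m_i}(z_{i-1})=P_{m_i}(z_i)\ge\tfrac13.
\end{equation}
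Thus $m_i$ is within $\tau_i\le\Delta_i/20$ of $(z_{i-1}+z_i)/2$. In particular,
$z_i+\Delta_i/4\le m_i<z_{i-1}$.

If a compact interval $B\subset(0,1]$ contains $\nu$ atoms, then $S_1(B)\le\nu$.
Lemma~\ref{lem:basic}(i) therefore gives
\begin{equation}\label{eq:atoms}
S_M(B)\le1+\Lambda_M(B)\le1+M(1+\nu).
\end{equation}

(i) Let $y=z_i=c_k-\ell_{k,j}$ with $0\le j<L_k$. Then $\Delta_i=h_k\ell_{k,j}$, and
\[
z_i\le t(c_k,y)=z_i+\eps\ell_{k,j}\le z_i+\Delta_i/4\le m_i.
\]
By unimodality, $y$ contributes at least $P_{m_i}(\bar y=z_i)\ge3^{-M}$ to $Z(c_k)$.
There are $L_k$ such points.

(ii) The interval $[a/2,1]$ contains finitely many atoms, so the points $y\ge a/2$
contribute at most $CM$ by \eqref{eq:atoms}. The remaining points satisfy
$a/2\le x-y\le1$. They are covered by at most $1+\eps^{-1}\log(2/a)$ sets of the form
$\{s\le x-y\le s/(1-\eps)\}$. On such a set, $y\le x-s\le t(x,y)$, and hence
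$f_{t(x,y)}(y)\le f_{x-s}(y)$. Each set contributes at most one.

(iii) Fix $M$ and $x$, and split \eqref{eq:Z} according to the position of $t=t(x,y)$.
The part with $t\ge m_1$ is at most $1+\Lambda_M([m_1,1])\le1+2M$. Consider the part
with $t\in[m_{i+1},m_i]$, and put $B_i:=[z_{i+1},z_{i-1}]\supset[m_{i+1},m_i]$.

If $y>z_{i-1}$, then $f_t(y)\le f_{m_i}(y)$. If $y<z_{i+1}$, then
$f_t(y)\le f_{m_{i+1}}(y)$. By \eqref{eq:two}, the points $y\notin B_i$ contribute at
most $2M\tau_i$, and these bounds sum to at most $M$.

The points $y\in B_i$ contribute at most $S_M(B_i)\le1+4M$. Since
$|y-t|=\eps|x-y|$, they contribute nothing unless $|x-z_i|\le2|B_i|/\eps$. Call $i$
\emph{active} in that case. We have shown that
\[
Z(x)\le5M\,(1+\text{number of active indices}).
\]

Let $z_i=c_k-\ell_{k,j}$ be active. Since $B_i\subset[0,c_k]$, we have
$x\le3c_k/\eps$, that is, $k\le\log_2\{3/(\eps x)\}$. The blocks with $h_k>\eps/12$
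contain finitely many atoms in total. In any other block, an index with $0<j<L_k$
satisfies $|B_i|\le3h_k\ell_{k,j}$, and so $|x-z_i|\le\ell_{k,j}/2$. This forces
\[
\tfrac23(c_k-x)\le\ell_{k,j}\le2(c_k-x),
\]
which holds for at most $1+(\log3)/h_k$ values of $j$. Including $j=0$ and $j=L_k$,
the block has at most $2k+7$ active indices. Consequently,
\[
Z(x)\le C_M\{1+\log(1/x)\}^2\le C_Mx^{-2},
\]
where $C_M$ does not depend on $x$.

Finally, $z_i\ge2^{-i}$ and $w_i\le2^{-i}$. By convexity,
$\E_\theta\log(1/\bar x)\le\E_\theta\log(1/x_1)<\infty$. Hence $g$ is finite.
\end{proof}

\end{document}
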